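# The Price of Real Time in Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally private systems that monitor a population must publish each statistic before their users have seen the rest of their own data. Protocols that do this over long periods are known for a few kinds of user behavior. We ask which kinds of behavior can be tracked at all, and how much is lost by having to answer immediately.

We answer both questions for arbitrary sets of binary user trajectories. Suppose some $\varepsilon$-locally private protocol estimates every epoch's mean with $n$ users, given complete trajectories and unlimited interaction. Then a real-time protocol achieves almost the same accuracy with $\tilde O(\varepsilon^2n^2)$ users. This quadratic loss is necessary, even when the set of trajectories is known in advance. As a function of the number $N$ of trajectories, the worst-case loss at constant accuracy is a factor of $\tilde\Theta(\log N)$. In an application to linear threshold data, our protocol uses exponentially fewer users than any non-interactive one.

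## 1 Introduction

In the local model of differential privacy [KLNRS08], users randomize their data before sending it to an untrusted center. The statistics collected this way are usually recomputed at regular intervals. Doing so independently in each of $T$ epochs multiplies the required number of users by $T$. A trusted center could avoid this cost for stable statistics through the sparse vector technique, but that technique cannot be implemented locally in general [KLNRS08, Ull18].

Joseph, Roth, Ullman and Waggoner [JRUW18] showed that a polylogarithmic dependence on $T$ is nevertheless possible when users sample from a few rarely changing distributions. Later work obtained it when each user's own bit rarely changes [EFM+19, OWW22]. Each of these protocols is designed around its assumption. They leave open what to do for other kinds of behavior, and when to conclude that nothing can be done.

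Two obstacles stand in the way. First, the $T$ statistics may be hard to estimate even in *hindsight*, after every user has seen all of their data. Second, a *real-time* protocol must decide how to spend a user's privacy before either party knows what that user's data will become. We determine how large the second obstacle can be. In doing so we characterize the binary data that can be tracked with polylogarithmically many users.

### 1.1 Our Results and Techniques

A *model* is a set $X\subseteq[0,1]^T$ of $N$ possible trajectories. Users draw trajectories independently from an arbitrary unknown distribution on $X$, and we want the population mean in each epoch. Let $n_{\rm H}(\alpha)$ and $n_{\rm RT}(\alpha)$ be the numbers of users needed for error $\alpha$ in hindsight and in real time. Both allow full interaction and full knowledge of $X$. Throughout, $\varepsilon\le1$, and $\tilde O$ hides factors polylogarithmic in $T$, $1/\alpha$, $1/\varepsilon$ and $\log N$.

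**Theorem 1.1 (Real-Time Protocol, Informal Version of Theorem 4.5).** *Fix $\gamma\in(0,1]$. For every binary model and every $\alpha\le1/4$,*
$$n_{\rm RT}((1+\gamma)\alpha)=\tilde O\big(\varepsilon^2\,n_{\rm H}(\alpha)^2\big).$$
*For every model, binary or not,*
$$n_{\rm RT}((1+\gamma)\alpha)=\tilde O\Big(\frac{\log N}{\alpha^2}\Big(n_{\rm H}(\alpha)+\frac1{\alpha^2\varepsilon^2}\Big)\Big).$$

One algorithm, BRACKET, achieves both bounds. Neither the exponent $2$ nor the factor $\log N$ can be improved by more than polylogarithmic factors.

**Theorem 1.2 (Lower Bound, Informal Version of Theorem 5.1).** *For every large prime $d$ and every $k\le d$, there is a binary model with $T=\mathrm{poly}(d)$ and $\log N=\Theta(k\log d)$ such that, at constant accuracy,*
$$n_{\rm H}=\tilde O(d/\varepsilon^2)\qquad\text{and}\qquad n_{\rm RT}=\Omega(kd/\varepsilon^2).$$

Taking $k=d$ gives the quadratic gap. The statistics in this example are fixed and public, so the gap arises only because users learn their own data over time.

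Both proofs use a geometric parameter of the model, its *bracket dimension*. A family of binary models can be tracked to every constant accuracy with $\mathrm{polylog}(T)$ users if and only if this dimension is polylogarithmic at every constant accuracy. The same parameter shows that stability of the population mean does not by itself help. In models closed under complement, detecting that the mean has ever moved is about as hard as estimating it in every epoch in hindsight (Proposition 4.6).

Finally, we apply BRACKET to users whose bits are linear threshold functions of a public signal. These bits may change in every epoch. BRACKET tracks them with $\mathrm{polylog}(T)$ users, while non-interactive protocols can require $T^{\Omega(1)}$ (Theorem 6.1).

### 1.2 Related Work

Our worst-case formulation generalizes that of Erlingsson et al. [EFM+19] and Ohrimenko et al. [OWW22], where $X$ consists of the binary sequences with few changes. The model of [JRUW18] also restricts the *distribution* over trajectories. We do not characterize such distributional promises.

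Edmonds, Nikolov and Ullman [ENU20] characterize non-interactive local query release by an approximate factorization norm. The closest algorithmic work is that of Nikolov, Tang and Ullman [NTU26], who compute near-optimal factorizations online. Nikolov and Tang [NT26] extend the resulting central mechanism to adaptive queries. Like [NTU26], we solve a semidefinite program online for an average guarantee and then set aside expensive elements. In the local model, however, factorization mechanisms are non-interactive, so by Theorem 6.1 they can be exponentially worse than our benchmark. Separations between online and offline release in the central model appear in [BSU17, JRSS23].

For static data, Gupta et al. [GHRU11] and Feldman [Fel17] characterize statistical query complexity up to polynomial factors. Their algorithms assume that a user's whole record is available, and their lower bounds do not automatically cover full interaction [JMNR19, JMR20]. From them and from [HR10] we take the plan of testing a hypothesis and updating it by multiplicative weights. The hardness of finding a line over a finite field is also from [Fel17].

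We borrow several other tools: privacy caps [JRUW18], tree aggregation [DNPR10], retiring heavily charged individuals [KMS21], the product form of transcript probabilities [DR19, JMNR19], and the duality between testing and affine estimation [JN09, RS20]. The random keys in our lower bound resemble tree codes [Sch96]. Brackets for halfspaces appear as "containers" in [BKMS21].

## 2 Local Differential Privacy

Fix a model $X\subseteq[0,1]^T$ with $N,T\ge2$, and write $q_t(x)=x^t$. For a distribution $\mu$ on $X$, write $\mu(f)=\mathbb E_{x\sim\mu}f(x)$. Users hold independent trajectories $x_1,\dots,x_n\sim\pi$, and the target in epoch $t$ is $p^t=\pi(q_t)$.

Users and the center exchange public messages one at a time, and a user may speak many times. Public coins and the estimates $\tilde p^t$ count as messages of the center. Messages are discrete, and protocols halt almost surely. We use the fully interactive privacy definition of [JRUW18].

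**Definition 2.1.** A protocol is *$\varepsilon$-locally private* if, for each user and every behavior of the other parties, changing that user's trajectory changes the probability of any set of their message sequences by a factor of at most $e^\varepsilon$.

A *hindsight* protocol has no further restriction. In a *real-time* protocol, the messages of user $i$ in epoch $t$ depend on $x_i$ only through $x_i^1,\dots,x_i^t$, and the epoch ends when $\tilde p^t$ is published.

A protocol is *$\alpha$-accurate* if $\Pr[|\tilde p^t-p^t|\le\alpha]\ge2/3$ for every $\pi$ and every $t$. This defines $n_{\rm H}(\alpha)\le n_{\rm RT}(\alpha)$. Our lower bounds use only this weak requirement, while our protocols are accurate in all epochs simultaneously.

## 3 Overview: The BRACKET Algorithm

A *bracket* for $q_t$ is a pair of real functions on $X$ satisfying $f_t^+\le q_t$ and $f_t^-\le1-q_t$. Its *gap* is the nonnegative function $\mathrm{gap}_t=1-f_t^+-f_t^-$. For every population $\pi$,
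$$\pi(f_t^+)\le p^t\le1-\pi(f_t^-),$$
and this interval has length $\pi(\mathrm{gap}_t)$. We look for brackets that can all be read from one short vector per user.

**Definition 3.1.** The *bracket dimension* $D_\alpha(X)$ is the least $D$ with the following property. For every distribution $\mu$ on $X$, there are Euclidean vectors $\phi(x)$ and $w_t^\pm$ with $\|\phi(x)\|^2\le D$ and $\|w_t^\pm\|\le1$ such that, for all $t$, the functions $f_t^\pm=\langle w_t^\pm,\phi\rangle$ bracket $q_t$ and $\mu(\mathrm{gap}_t)\le2\alpha$.

Taking $\phi=(q_t,1-q_t)_t$ shows that $D_\alpha\le T$. The brackets may depend on $\mu$, and this is where interaction helps.

**The Hypothesis.** BRACKET works in phases. Each phase has a public hypothesis $\mu$ and a fresh cohort of users. In each epoch the cohort estimates a bracket that is narrow under $\mu$. If the estimated interval is short, the center publishes its midpoint. Otherwise it holds a *recount*, in which a few fresh users estimate $p^t$ directly. Wide intervals are evidence against $\mu$, so after enough recounts the center updates $\mu$ and starts a new phase.

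**Computing Brackets in Real Time.** A user cannot compute $\phi(x)$, since it depends on their future. We instead take a regularized solution $\phi_t$ to the constraints seen so far. It depends only on the past, and its total squared movement is small on average. Users can therefore report its increments cheaply.

**Retiring Trajectories.** A gap can be huge on a few trajectories. Updating on such a function makes little progress, and would cost an extra power of $D$. We therefore *retire* a trajectory once it has accumulated too much gap at recounts, or too much movement. A retired trajectory uses the trivial bracket $f^\pm=0$. This keeps the average gap over a phase's recounts bounded, so at constant accuracy there are $O(\log N)$ phases.

## 4 BRACKET: The General Case

### 4.1 The BRACKET Algorithm

Let $\alpha\le1/4$, let $\gamma,\beta\in(0,1]$, and put $D=\max(1,D_\alpha)$ and $L=\lfloor\log_2T\rfloor+1$. Within a phase we renumber the epochs $1,2,\dots$. Appendix A proves the following lemma.

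**Lemma 4.1.** *For every $\mu$ of full support there are maps $\phi_t:X\to\mathbb R^N$, with $\phi_0=0$, and vectors $w_t^\pm$ of norm at most $1$, all determined by $\mu,q_1,\dots,q_t$, such that:*

*(a) $\phi_t(x)$ depends only on $q_1(x),\dots,q_t(x)$;*

*(b) the functions $f_t^\pm=\langle w_t^\pm,\phi_t\rangle$ bracket $q_t$, and $\mu(\mathrm{gap}_t)\le2\alpha$;*

*(c) every family of disjoint intervals $(s,t]$ satisfies $\sum\mu(\|\phi_t-\phi_s\|^2)\le11DL$.*

For a large absolute constant $C$, set
$$\eta=\frac{\gamma\alpha}5,\quad \Lambda=C\ln\frac{T\ln(eN)}{\beta\varepsilon\eta},\quad B=\frac{11DL^2}{\eta},\quad R=L\sqrt{2B},\quad m=\lceil R\rceil,\quad \rho=\frac{4\alpha}\eta,\quad \lambda=\frac{\eta^2}{32\alpha^2},$$
$$\kappa=\frac{\varepsilon}{12R\sqrt\Lambda},\quad n_0=\Big\lceil\frac{300\rho^2R^2L\Lambda^2}{\varepsilon^2\eta^2}\Big\rceil,\quad n_1=\Big\lceil\frac{18\Lambda}{\varepsilon^2\eta^2}\Big\rceil,\quad K=\Big\lfloor\frac{64\alpha^2\ln N}{\eta^3}\Big\rfloor+1.$$

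Let $t'$ be $t$ with its lowest nonzero binary digit cleared. The set $\mathrm{ch}(t)=\{t,t',t'',\dots\}\setminus\{0\}$ has at most $L$ elements. Given the set $S$ of recount epochs in the current phase, the trajectories *active* in epoch $t$ are
$$A_t=\Big\{x:\ \sum_{s\le t}\|\phi_s(x)-\phi_{s'}(x)\|^2\le B\ \text{ and }\sum_{s\in S,\,s<t}\mathrm{gap}_s(x)\le\frac{2\alpha m}\eta\Big\}.$$
These sets shrink with $t$. Put
$$\bar\phi_t=\phi_t\mathbf 1_{A_t},\qquad \Delta_t=\bar\phi_t-\bar\phi_{t'},\qquad \bar f_t^\pm=f_t^\pm\mathbf 1_{A_t},\qquad \overline{\mathrm{gap}}_t=1-\bar f_t^+-\bar f_t^-.$$
The pair $\bar f_t^\pm$ is still a bracket. By (a), each user can compute their own $\Delta_t$ in epoch $t$. A user whose history matches no trajectory in $X$ uses $0$.

> **Algorithm 1. Global Algorithm: BRACKET**
>
> Initialize $\mu$ to be uniform on $X$. Run up to $K$ phases as follows.
>
> 1. Recruit a cohort of $n_0$ fresh users and set $S\gets\emptyset$.
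> 2. In each epoch $t$, until $|S|=m$:
>    - Each cohort user $i$ applies REPORT to each coordinate of $\Delta_t(x_i)$, publishing $\xi_i^t\in\{\pm1\}^N$.
>    - Compute $\hat f_t^\pm\gets\frac1{\kappa n_0}\sum_i\sum_{s\in\mathrm{ch}(t)}\langle w_t^\pm,\xi_i^s\rangle$.
>    - If $1-\hat f_t^+-\hat f_t^-\le2\alpha+6\eta$, publish $(1+\hat f_t^+-\hat f_t^-)/2$.
>    - Otherwise add $t$ to $S$ and recount. Each of $n_1$ fresh users sends a random sign with mean $\varepsilon x_i^t/3$. Publish $3/\varepsilon$ times their average.
> 3. Set $G\gets\frac1m\sum_{t\in S}\overline{\mathrm{gap}}_t$ and $\mu\gets\mu e^{\lambda G}/\mu(e^{\lambda G})$.
>
> If all $K$ phases end, publish $0$ in the remaining epochs.

> **Algorithm 2. Local Subroutine: REPORT$(v)$**
>
> Each user keeps one counter $c$, initially $0$. Clip $v$ to $[-R,R]$.
>
> 1. If $|c|>\varepsilon/4$, output a uniform sign.
> 2. Otherwise output a random sign $\xi$ with mean $\kappa v$, and set $c\gets c+\ln(1+\kappa v\xi)$.

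Each user agrees to join at most one cohort or one recount. Privacy does not depend on the model being correct.

**Theorem 4.2.** *BRACKET is $\varepsilon$-locally private for all inputs in $[0,1]^T$.*

*Proof.* Since $\kappa R\le\varepsilon/12$, each call changes $c$ by at most $\varepsilon/4$. Hence $|c|\le\varepsilon/2$ always. Given the other parties' messages, a cohort user sends any particular string of $j$ signs with probability $2^{-j}e^c$, where $c$ is the resulting counter. Two inputs therefore give probabilities within a factor $e^\varepsilon$. For a recount user the factor is at most $1/(1-\varepsilon/3)\le e^\varepsilon$. ∎

### 4.2 Accuracy Guarantee

We first bound the cost of BRACKET by the bracket dimension. We then bound the dimension by the cost of any other protocol. Full proofs appear in Appendix B.

**Theorem 4.3.** *BRACKET uses $O\big(D\ln N\cdot\Lambda^7/(\gamma^8\alpha^4\varepsilon^2)\big)$ users. For every $\pi$, with probability at least $1-\beta$, it satisfies $|\tilde p^t-p^t|\le(1+\gamma)\alpha$ in all epochs.*

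*Proof Sketch.* Brackets are valid for every population, so short intervals give accurate answers. At the end of a phase, $G$ is bounded and has a larger mean under $\pi$ than under $\mu$. The update therefore reduces $\mathrm{KL}(\pi\|\mu)$, which starts at most $\ln N$. □

**Theorem 4.4.** *Every model satisfies $D_\alpha\le2+800\,\alpha^2\varepsilon^2\,n_{\rm H}(\alpha)$.*

*Proof Sketch.* A protocol's likelihood ratios under $\mu$ embed $X$ in a ball of radius $2\varepsilon\sqrt n$. Populations whose mean embedding is near that of $\mu$ produce similar transcripts, so they must have similar statistics. The dual certificates of this fact are brackets. □

**Theorem 4.5.** *Take $\beta=1/3$. Every model satisfies*
$$n_{\rm RT}((1+\gamma)\alpha)=O\Big(\frac{\Lambda^7\ln N}{\gamma^8\alpha^2}\Big(n_{\rm H}(\alpha)+\frac1{\alpha^2\varepsilon^2}\Big)\Big).$$
*If $X\subseteq\{0,1\}^T$, then also $n_{\rm RT}((1+\gamma)\alpha)=O\big(\Lambda^8\gamma^{-8}\,\varepsilon^2n_{\rm H}(\alpha)^2\big)$.*

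The bound of Theorem 4.4 survives a strong stability promise. A *change detector* is an $\varepsilon$-locally private hindsight protocol with two guarantees, each holding with probability at least $2/3$. It says "steady" if every $p^t$ equals $1/2$, and it says "changed" if some $|p^t-1/2|$ exceeds $\alpha/2$. A trusted center solves this task with one run of the sparse vector technique.

**Proposition 4.6.** *If $X$ is closed under $x\mapsto\mathbf 1-x$ and has a change detector with $n$ users, then $D_\alpha\le2+800\alpha^2\varepsilon^2n$. Consequently $n_{\rm H}(3\alpha)=\tilde O(n+1/(\alpha^2\varepsilon^2))$.*

BRACKET never consults future columns of the model. It needs only $T$, a bound $D$, an index set for the trajectories, and the function $q_t$ in epoch $t$. Our guarantees concern the number of users: the algorithm solves convex programs over $N\times N$ matrices, and we have not optimized communication or logarithmic factors.

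## 5 A Matching Lower Bound

**Theorem 5.1.** *Fix $\alpha\in(0,1/4]$. For every sufficiently large prime $d$ and every $1\le k\le d$, there is a binary model with $T=O(d^6)$ and $N=d^{3k}$ such that, for all $\varepsilon\le1$,*
$$n_{\rm H}(\alpha)=O\big(d\log^4(d/\varepsilon)/\varepsilon^2\big)\qquad\text{and}\qquad n_{\rm RT}(1/3)=\Omega(kd/\varepsilon^2).$$

**The Model.** A *line* is one of the $d^2$ non-vertical lines in $\mathbb F_d^2$. A trajectory is specified by lines $s_1,\dots,s_k$ and points $y_b\in s_b$.

Let $h=\lceil\log_2d\rceil$, and assign the $d$ slopes to distinct leaves of a complete binary tree of depth $h$. For each $b\in[k]$, node $u$ and prefix $s_{<b}$, fix a label in $[8]$. Lemma C.1 specifies the labels. Let $\mathrm{key}(b,u,s_{<b})$ be the sequence of labels on the path from the root to $u$.

Time is divided into $k$ stages. Stage $b$ begins with one *line epoch* for each line $\ell$ and each $v\in[8]^{h+1}$. If $u$ is the leaf for the slope of $\ell$, the user's bit in this epoch is
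$$\mathbf 1[y_b\in\ell]\cdot\mathbf 1[\mathrm{key}(b,u,s_{<b})=v].$$
The stage ends with $2h$ epochs that spell out $s_b$. The trajectory determines every $s_b$ and $y_b$, so $N=d^{3k}$.

*Proof Sketch.* Suppose all users share their lines. A real-time protocol must then find each $s_b$ from random points on it before it is spelled out. This costs $\Omega(d/\varepsilon^2)$ users, and a martingale argument shows that the costs add over stages. A hindsight protocol can simply read the lines.

The hindsight protocol must also handle users who do not share their lines, and the keys make this possible. Once a user's prefix is rare, their keys are almost always rare too, so their points barely affect any mean. Each user is therefore expensive in only one stage, the one in which their prefix becomes rare. See Appendix C. □

## 6 An Application to Linear Thresholds

Suppose each epoch has a public signal $z_t\in\mathbb R^2$, such as a pair of prices. Each user has an affine function $a$, possibly unknown to them, and observes the bit $\mathbf 1[a(z_t)>0]$. Let $X_z$ be the set of all such trajectories. A protocol is *non-interactive* if each user's messages are generated from their own data and public coins alone.

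**Theorem 6.1.** *Fix $\alpha\le1/4$ and $\varepsilon\le1$. For every signal sequence, BRACKET tracks $X_z$ in real time to error $\alpha$ with $\mathrm{polylog}(T)$ users. For infinitely many $T$ there is a signal sequence on which every $\alpha$-accurate non-interactive protocol needs $T^{\Omega(1)}$ users, even in hindsight.*

*Proof Sketch.* Geometric cuttings give constant bracket dimension. A non-interactive protocol gives a large-margin representation of the model, which is ruled out by [HHL22]. See Appendix D. □

## A Missing Proofs from Section 4.1

*Proof of Lemma 4.1.* We work with self-adjoint operators on $L^2(\mu)\cong\mathbb R^N$. For $M\succeq0$, we have $f\otimes f\preceq M$ exactly when $f=M^{1/2}w$ for some $w$ with $\|w\|\le1$.

Let $\mathcal C_t$ be the set of $M\succeq0$ such that each $q_s$ with $s\le t$ has a bracket satisfying $\mu(\mathrm{gap}_s)\le2\alpha$ and $f_s^\pm\otimes f_s^\pm\preceq M$. These sets are closed and nested. They are convex because $f\mapsto f\otimes f$ is convex in the semidefinite order. Take $\phi$ from Definition 3.1 and let $Uw=\langle w,\phi(\cdot)\rangle$. Then $M^*=UU^*$ lies in every $\mathcal C_t$, and $\operatorname{tr}M^*=\mu(\|\phi\|^2)\le D$.

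Set $\sigma=D/T^2$ and
$$\psi(a)=(a+\sigma)\ln(1+a/\sigma)-a,\qquad F(M)=\operatorname{tr}\psi(M).$$
The function $F$ is strictly convex and coercive, so it has a unique minimizer $M_t$ on $\mathcal C_t$. In particular $M_0=0$. Since $\psi(a)\le a\psi'(a)=a\ln(1+a/\sigma)$,
$$0=F(M_0)\le F(M_1)\le\dots\le F(M^*)\le D\ln(1+T^2).\tag{1}$$
Define $\phi_t$ by $\langle w,\phi_t(x)\rangle=(M_t^{1/2}w)(x)$. Membership of $M_t$ in $\mathcal C_t$ gives (b). Also,
$$\mu(\|\phi_t-\phi_s\|^2)=\|M_t^{1/2}-M_s^{1/2}\|_{\rm HS}^2.$$

Let $\Pi$ be an orthogonal projection. The ordered eigenvalues of $\Pi M_t\Pi$ are at most those of $M_t$, and $\psi$ is increasing. So if $\Pi M_t\Pi\in\mathcal C_t$, uniqueness gives $M_t=\Pi M_t\Pi$. We use this twice.

- Let $\Pi$ be conditional expectation given $q_1,\dots,q_t$. For $s\le t$, it maps a bracket for $q_s$ to a bracket with the same mean gap, so $\Pi M_t\Pi\in\mathcal C_t$. Every function in the range of $M_t$ is therefore a function of $q_1,\dots,q_t$. This proves (a).
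- Let $\Pi$ project onto the span of $2t$ functions witnessing $M_t\in\mathcal C_t$. This shows that $\operatorname{rank}M_t\le2T$.

For (c), let $s<t$. Since $M_t\in\mathcal C_s$, optimality of $M_s$ gives $\operatorname{tr}[\psi'(M_s)(M_t-M_s)]\ge0$. For scalars $a,b\ge0$, the inequality $\ln u\ge2(1-u^{-1/2})$ gives
$$\psi(a)-\psi(b)-\psi'(b)(a-b)=(a+\sigma)\ln\frac{a+\sigma}{b+\sigma}-a+b\ge\big(\sqrt{a+\sigma}-\sqrt{b+\sigma}\big)^2.$$
Let $(a_j,u_j)$ and $(b_l,v_l)$ be orthonormal eigensystems of $M_t$ and $M_s$. Summing the scalar inequality at $(a_j,b_l)$ with weights $\langle u_j,v_l\rangle^2$ yields
$$F(M_t)-F(M_s)\ge\|J_t-J_s\|_{\rm HS}^2,\qquad J_t=(M_t+\sigma I)^{1/2}-\sqrt\sigma I.$$
The operator $M_t^{1/2}-J_t$ has rank at most $2T$ and norm at most $\sqrt\sigma$. Hence
$$\|M_t^{1/2}-M_s^{1/2}\|_{\rm HS}^2\le2\big(F(M_t)-F(M_s)\big)+16T\sigma.$$
Summing over at most $T$ disjoint intervals and using (1) gives $2D\ln(1+T^2)+16D\le11DL$. ∎

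## B Missing Proofs from Section 4.2

We start with the effects of retirement. These hold for every possible recount set $S$ of size at most $m$.

**Lemma B.1.** *In each phase, every $x\in X$ satisfies $\sum_t\|\Delta_t(x)\|^2\le R^2$. If $|S|=m$, then $0\le G\le\rho$ and $\mu(G)\le2\alpha+2\eta$.*

*Proof.* The intervals $(t',t]$ split by length into at most $L$ families of disjoint intervals. If $x\in A_t$, Cauchy–Schwarz along $\mathrm{ch}(t)$ gives $\|\phi_t(x)\|^2\le LB$.

Let $r$ be the last epoch in which $x$ is active, or $0$ if there is none. The terms $\|\Delta_t(x)\|^2$ with $t\le r$ sum to at most $B$. Those with $t'>r$ vanish. At most $L$ terms have $t'\le r<t$, and each is at most $LB$. The total is at most $B+L^2B\le R^2$.

Now consider the recounts at which $x$ is active. The gaps at all but the last sum to at most $2\alpha m/\eta$. The last is at most $1+2\sqrt{LB}\le1+R$. Every other recount contributes $1$. Thus $G(x)\le2\alpha/\eta+1+R/m\le\rho$.

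Finally, by Lemma 4.1 the two sums defining $A_t$ have $\mu$-means at most $11DL^2$ and $2\alpha m$. Markov's inequality gives $\mu(X\setminus A_t)\le2\eta$, so $\mu(\overline{\mathrm{gap}}_t)\le2\alpha+2\eta$. ∎

Next we control the random errors. Write $\hat\pi$ for the empirical distribution of the current cohort.

**Lemma B.2.** *With probability at least $1-\beta$, the following hold in all phases and epochs:*

1. *$|\hat f_t^\pm-\hat\pi(\bar f_t^\pm)|\le\eta$;*
2. *$|\hat\pi(q_t)-p^t|\le\eta$, and every recount has error at most $\eta$;*
3. *$\pi(G)\ge\hat\pi(G)-\eta$ whenever a phase ends.*

*Proof.* We analyze the protocol with the cap in REPORT removed, and show that the cap is unlikely to be reached. Until it is reached, the two versions agree. By Lemma B.1, no value is clipped.

Fix a user. For $|u|\le1/2$ we have $u-u^2\le\ln(1+u)\le u$. So the user's counter is within $\kappa^2R^2\le\varepsilon/8$ of the martingale $\sum\kappa v(\xi-\kappa v)$. The values $v$ are predictable and satisfy $\sum v^2\le R^2$. By the maximal Azuma–Hoeffding inequality, this martingale ever exceeds $\varepsilon/8$ in absolute value with probability at most $2\exp(-\varepsilon^2/(128\kappa^2R^2))\le2e^{-\Lambda}$.

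Now condition on everything before a given phase. This fixes $\mu$ and all the vectors $w_t^\pm$, and the cohort is a fresh sample.

For item 1, note that $\sum_{s\in\mathrm{ch}(t)}\Delta_s=\bar\phi_t$. Given the cohort's data, the error is therefore a sum of conditionally centered signs. Their coefficients are fixed, with squares summing to at most $L/(\kappa^2n_0)$. (Terms after the phase ends are set to zero.) The failure probability is at most $2\exp(-\eta^2\kappa^2n_0/(2L))\le2e^{-\Lambda}$.

Hoeffding's inequality gives the same bound for each event in item 2.

For item 3, the function $G$ depends on the cohort only through $S$. It is thus one of at most $T^m$ fixed functions with values in $[0,\rho]$. The failure probability is at most $T^m\exp(-2n_0\eta^2/\rho^2)\le e^{-\Lambda}$.

With $n=K(n_0+mn_1)$ users there are at most $6nT$ events in all. Since $D\le T$, the number $n$ is at most $\Lambda^2$ times a fixed polynomial in $T,\ln N,1/\varepsilon,1/\eta$. Hence $12nTe^{-\Lambda}\le\beta$ for large enough $C$. ∎

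*Proof of Theorem 4.3.* Assume the conclusions of Lemma B.2. Recounts are accurate. In any other epoch, $\hat\pi(q_t)$ lies in $[\hat f_t^+-\eta,\,1-\hat f_t^-+\eta]$, an interval of length at most $2\alpha+8\eta$. Its midpoint is therefore within $\alpha+5\eta=(1+\gamma)\alpha$ of $p^t$.

It remains to show that the phases do not run out. Every recount has $\hat\pi(\overline{\mathrm{gap}}_t)>2\alpha+4\eta$. Put $a=2\alpha+2\eta\le4\alpha$. At the end of a phase we then have $\pi(G)\ge a+\eta$ and $\mu(G)\le a$. Since $\lambda\rho\le1$, we have $\ln\mu(e^{\lambda G})\le\lambda(1+\lambda\rho)a$. The update reduces $\mathrm{KL}(\pi\|\mu)$ by
$$\lambda\pi(G)-\ln\mu(e^{\lambda G})\ge\lambda\eta-\lambda^2\rho a\ge\frac{\eta^3}{64\alpha^2}.$$
This divergence is nonnegative and starts at most $\ln N$, so fewer than $K$ phases end. Substituting the parameters into $K(n_0+mn_1)$ and using $L=O(\Lambda)$ gives the stated number of users. ∎

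We turn to arbitrary protocols. The parties' private coins are independent, so the probability of a transcript prefix $z$ factors as $g_0(z)\prod_ig_i(x_i,z)$. Here $g_i(x,z)$ is the probability that user $i$, holding $x$, sends their part of $z$ when the other parties replay theirs. Privacy gives $g_i(x,z)\le e^\varepsilon g_i(\tilde x,z)$ for all $x,\tilde x$.

**Lemma B.3.** *Stop a protocol by any rule that depends only on the transcript so far. Let $P_\nu$ be the law of the stopped transcript under population $\nu$. Then*
$$\mathrm{KL}(P_\mu\|P_\nu)\le\sum_i\mathbb E_{z\sim P_\mu}\Big(\frac{\nu(g_i(\cdot,z))}{\mu(g_i(\cdot,z))}-1\Big)^2.$$

*Proof.* Call the expression in parentheses $r_i$, so that $P_\nu/P_\mu=\prod_i(1+r_i)$. The measure $(1+r_i)P_\mu$ is the transcript law when only user $i$ is drawn from $\nu$. Hence $\mathbb E_{P_\mu}r_i=0$, and the divergence equals $\sum_i\mathbb E[r_i-\ln(1+r_i)]$. Finally, $r-\ln(1+r)\le r^2$ for $r\ge1/e-1$. ∎

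*Proof of Theorem 4.4.* Fix $\mu$ and an $\alpha$-accurate protocol with $n$ users. Define
$$\theta(x)=\Big(z\mapsto\frac{g_i(x,z)}{\mu(g_i(\cdot,z))}-1\Big)_{i\le n}\in L^2(P_\mu)^n.$$
These $N$ vectors span a Euclidean space. We have $\mu(\theta)=0$ and $\|\theta(x)\|\le2\varepsilon\sqrt n$. By Lemma B.3, $\mathrm{KL}(P_\mu\|P_\nu)\le\|\nu(\theta)\|^2$.

Let $\mathcal B=\{\nu:\|\nu(\theta)\|\le1/5\}$. By Pinsker's inequality, any two populations in $\mathcal B$ have transcript laws within total variation $\sqrt2/5<1/3$. Accuracy forces their means to differ by at most $2\alpha$ in each epoch.

Fix $t$, and let $q^+=q_t$, $q^-=1-q_t$ and $a^\pm=\min_{\nu\in\mathcal B}\nu(q^\pm)$. Then $a^++a^-\ge1-2\alpha$. The norm constraint is strictly satisfied by $\mu$, so Lagrange duality gives
$$a^\pm=\max_v\Big[\min_x\big(q^\pm(x)-\langle v,\theta(x)\rangle\big)-\|v\|/5\Big],$$
with the maximum attained at some $v^\pm$. Put $c^\pm=a^\pm+\|v^\pm\|/5$. The functions $f^\pm=c^\pm+\langle v^\pm,\theta\rangle$ form a bracket, and
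$$0\le\mu(\mathrm{gap})=1-c^+-c^-\le2\alpha-(\|v^+\|+\|v^-\|)/5.$$
Hence $\|v^\pm\|\le10\alpha$ and $c^\pm\in[0,1]$. Taking $\phi=\sqrt2\,(1,10\alpha\theta)$ and $w_t^\pm=(c^\pm,v^\pm/(10\alpha))/\sqrt2$ proves the theorem. ∎

*Proof of Theorem 4.5.* The first bound combines Theorems 4.2–4.4. For the second, let $X$ be binary.

Choose distinct $x,\tilde x\in X$, and let $\mu=\delta_x$ and $\nu=(1-3\alpha)\delta_x+3\alpha\delta_{\tilde x}$. Their means differ by $3\alpha$ in some epoch. In the notation above, Pinsker's inequality gives $2/9\le\|\nu(\theta)\|^2\le36\alpha^2\varepsilon^2n$. So $\alpha^2\varepsilon^2n_{\rm H}(\alpha)=\Omega(1)$, and Theorem 4.4 gives $D=O(\alpha^2\varepsilon^2n_{\rm H}(\alpha))$.

Next suppose $X$ shatters a set $V$ of epochs. Let $\mu$ be uniform on $2^{|V|}$ trajectories witnessing this. The functions $\chi_t=2q_t-1$, for $t\in V$, are orthonormal in $L^2(\mu)$. The brackets for $\mu$ satisfy $|\chi_t-(f_t^+-f_t^-)|\le\mathrm{gap}_t$, so
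$$\tfrac12\le1-2\alpha\le\mu\big(\chi_t(f_t^+-f_t^-)\big)\le2\|\mu(\chi_t\phi)\|.$$
Bessel's inequality gives $|V|\le16D$. By the Sauer–Shelah lemma, $\ln N\le16D\ln(T+1)$. Substitute both bounds into Theorem 4.3. ∎

In hindsight the factor $\ln N$ is unnecessary. We need this for Proposition 4.6 and Theorem 5.1.

**Lemma B.4.** *With $\gamma=1$ and $\beta=1/3$ in the definition of $\Lambda$, we have $n_{\rm H}(3\alpha)=O(D\Lambda^3/(\alpha^2\varepsilon^2))$.*

*Proof.* Let $V$ be the set of unanswered epochs. Consider tuples consisting of a matrix $M\succeq0$ indexed by $X$ with diagonal at most $D$, and brackets for $t\in V$ with $f_t^\pm(f_t^\pm)^{\top}\preceq M$. These tuples form a compact convex set. For each $\mu$, some tuple has $\frac1{|V|}\sum_{t\in V}\mu(\mathrm{gap}_t)\le2\alpha$. By the minimax theorem, one tuple satisfies this for all $\mu$. For that tuple, at least half of the epochs in $V$ have $\pi(\mathrm{gap}_t)\le4\alpha$.

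Let $\phi(x)$ be the row of $M^{1/2}$ indexed by $x$. A fresh cohort of $O(D\Lambda^2/(\alpha^2\varepsilon^2))$ users sends $\phi(x_i)$ through REPORT with $R=\sqrt D$. The bounds in Lemma B.2, together with Hoeffding's inequality for $|f_t^\pm|\le\sqrt D$, give estimates of every $\pi(f_t^\pm)$ within $\alpha/4$. Answer by the midpoint every epoch whose estimated gap is at most $9\alpha/2$. These answers have error at most $5\alpha/2$, and $|V|$ at least halves. So $L$ rounds suffice, and the same union bound applies. ∎

*Proof of Proposition 4.6.* Given $\mu$, let $\bar\mu$ be its image under complementation. The population $(\mu+\bar\mu)/2$ is steady. Construct $\theta$ from the detector at this population, and set $\tilde\theta=(\theta-\mu(\theta))/2$. Then $\mu(\tilde\theta)=0$ and $\|\tilde\theta\|\le2\varepsilon\sqrt n$. Moreover, $\nu(\tilde\theta)$ is the mean of $\theta$ under $(\nu+\bar\mu)/2$.

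If $\|\nu(\tilde\theta)\|\le1/5$, the detector says "changed" on $(\nu+\bar\mu)/2$ with probability less than $2/3$. Hence $|\nu(q_t)-\mu(q_t)|\le\alpha$ for all $t$. The duality argument of Theorem 4.4 now applies to $\tilde\theta$. Lemma B.4 gives the last claim. ∎

## C Missing Proofs from Section 5

We first choose the labels. Two line sequences $s,\tilde s$ *collide* at $(b,u)$ if $s_{<b}\ne\tilde s_{<b}$ but their keys at $(b,u)$ agree.

**Lemma C.1.** *The labels can be chosen so that every two line sequences have at most $5kh$ collisions.*

*Proof.* Choose the labels independently and uniformly, and let $j=5kh+1$. The collisions of a pair form an ancestor-closed subset of a forest of $k$ binary trees. If there are at least $j$, they contain an ancestor-closed subset of size exactly $j$.

There are at most $2^{k+2j}$ such subsets, since one bit per root and two bits per included node describe each. All nodes of a given subset are collisions with probability at most $8^{-j}$. There are at most $d^{4k}$ pairs, so the total failure probability is at most $2^{4kh+k-j}<1$. ∎

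**Lemma C.2.** *The model satisfies $D_\alpha=O(d/\alpha+kh/\alpha^2)$.*

*Proof.* Fix $\mu$. Call a prefix of lines *common* if its probability exceeds $\alpha$. The empty prefix is common. At stage $b$, put a trajectory in

- class 1 if $s_{\le b}$ is common;
- class 2 if $s_{<b}$ is common but $s_{\le b}$ is not;
- class 3 otherwise.

Each trajectory is in class 2 in at most one stage.

A *cell* $(b,u,v)$ is the set of trajectories whose key at $(b,u)$ is $v$. Its parent is the cell at the parent of $u$ obtained by dropping the last label of $v$. Call a cell *heavy* if its probability exceeds $2\alpha$.

Suppose $x$ is in class 3 at stage $b$ and lies in a heavy cell at $(b,u)$. A trajectory drawn from $\mu$ then collides with $x$ at $(b,u)$ with probability more than $\alpha$. By Lemma C.1, each $x$ lies in at most $5kh/\alpha$ such cells over all stages.

We use the following zero-one features.

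1. The constant $1$ and the $2hk$ spelling bits.
2. For each common prefix $\omega$ of length $b\ge1$, the indicator $\mathbf 1[s_{\le b}=\omega]$, and for each point $y$, the indicator $\mathbf 1[s_{\le b}=\omega,\ y_b=y]$.
3. For each line epoch, its bit restricted to class 2 at that stage.
4. For each cell that is at a root or has a heavy parent, its indicator restricted to class 3 at that stage.
5. For each line epoch whose leaf cell is heavy, its bit restricted to class 3 at that stage.

A point lies on exactly one line of each slope. So the numbers of nonzero features of a trajectory in the five groups are at most $1+2hk$, $2k$, $d$, $k+10kh/\alpha$ and $5kh/\alpha$.

Spelling bits are bracketed exactly. Consider the bit of a line epoch $(b,\ell,v)$, one class at a time.

In class 1 there are at most $1/\alpha$ prefixes $s_{\le b}$. On each of them the key is constant, and $\ell$ either equals $s_b$ or meets it in at most one point. The bit restricted to class 1 is thus a sum of at most $1/\alpha$ features from group 2.

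The bit restricted to class 2 is a feature from group 3.

The bit restricted to class 3 is a feature from group 5 if its leaf cell is heavy. Otherwise, take the first cell on the path from the root that is not heavy. The restricted bit lies between $0$ and that cell's feature from group 4, whose mean is at most $2\alpha$.

Adding the three classes gives lower and upper bounds on the bit whose means differ by at most $2\alpha$. The corresponding $f^+$ and $f^-$ are signed sums of at most $1/\alpha+3$ features. Scaling the feature vector by $\sqrt{1/\alpha+3}$ proves the lemma. ∎

Lemmas C.2 and B.4, applied at accuracy $\alpha/3$, give the hindsight bound of Theorem 5.1. For the real-time bound we use the fact that lines are good samplers. For a function $f$ on the plane, write $f(\ell)$ for its average on $\ell$ and $\bar f$ for its average on the plane.

**Lemma C.3.** *For a uniformly random line $\ell$ and any constant $a$, we have $\mathbb E_\ell(f(\ell)-\bar f)^2\le\overline{(f-a)^2}/d$.*

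*Proof.* The line has one uniform point in each of the $d$ columns, and these points are pairwise independent. So $f(\ell)$ has mean $\bar f$, and its variance is $d^{-2}$ times the sum of the column variances. Each column variance is at most the column average of $(f-a)^2$. ∎

**Lemma C.4.** *Let $c_0=10^{-5}$ and $d\ge6/c_0$. Every $1/3$-accurate real-time protocol has $\varepsilon^2n\ge c_0kd/240$.*

*Proof.* Since $k\le d$, we may assume $\varepsilon^2n\le c_0d^2/240$. Draw the lines $s_1,\dots,s_k$ independently and uniformly. In the population $\pi_s$, every user has these lines, with independent uniform points on them.

Fix a reference trajectory $x_0$. Let $Z_i(x;r)=g_i(x,z)/g_i(x_0,z)$, where $z$ consists of the first $r$ messages. This ratio lies in $[e^{-\varepsilon},e^\varepsilon]$.

*Measuring the cost of a stage.* Let $\tau_b^0$ be the number of messages sent before stage $b$. Through the line epochs of stage $b$, the ratio $Z_i$ depends on $x$ only through $s_{<b}$ and $y_{\le b}$. At time $\tau_b^0$ it does not depend on $y_b$. For each point $y$ of the plane, define
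$$W_{b,r}(y)=\sum_i\mathbb E_{y_{<b}}\Big(Z_i(s_{<b},y_{<b},y;\,r)-Z_i(s_{<b},y_{<b};\,\tau_b^0)\Big)^2,$$
where $y_{<b}$ are fresh uniform points on the lines $s_{<b}$. Each summand lies in $[0,6\varepsilon^2]$, and each message changes at most one summand.

Let $\tau_b$ be the first time $r\ge\tau_b^0$ at which $\overline{W_{b,r}}\ge c_0d$, or the end of the line epochs of stage $b$ if that is earlier. Write $W_b=W_{b,\tau_b}$. Given $s_{<b}$, the time $\tau_b$ is a stopping rule, and $\overline{W_b}\le c_0d+6\le2c_0d$.

*The total cost is bounded.* Fix $s$, a user $i$, and a trajectory $x$ with lines $s$. Suppose user $i$ holds $x_0$ and the other users are drawn from $\pi_s$. Then $Z_i(x;\cdot)$ is a martingale that starts at $1$ and stays within $2\varepsilon$ of $1$. Orthogonality of martingale increments gives
$$\sum_b\mathbb E\big(Z_i(x;\tau_b)-Z_i(x;\tau_b^0)\big)^2\le4\varepsilon^2.$$
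Drawing user $i$ from $\pi_s$ instead increases transcript probabilities by a factor of at most $e$. Averaging over $x\sim\pi_s$ and over $s$, and summing over $i$, we obtain
$$\sum_b\mathbb E\,W_b(s_b)\le11\varepsilon^2n.\tag{2}$$

*The line is still hidden at time $\tau_b$.* Fix $b$ and $s_{<b}$. Let $P_\ell$ be the law of the transcript stopped at $\tau_b$ when $s_b=\ell$. It does not depend on later lines. Let $P_0$ be the law when each user instead has their own uniform line in stage $b$, so that $y_b$ is uniform on the plane. This is also a population on $X$.

Let $\zeta_i(y)=\mathbb E_{y_{<b}}Z_i(s_{<b},y_{<b},y;\tau_b)$, which is at least $1/e$. Apply Lemma B.3, then Lemma C.3 with the constant $\mathbb E_{y_{<b}}Z_i(s_{<b},y_{<b};\tau_b^0)$, and then Jensen's inequality:
$$\mathbb E_\ell\,\mathrm{KL}(P_0\|P_\ell)\le e^2\sum_i\mathbb E_{P_0}\mathbb E_\ell\big(\zeta_i(\ell)-\bar\zeta_i\big)^2\le\frac{e^2}d\,\mathbb E_{P_0}\overline{W_b}\le15c_0.$$
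By Pinsker's inequality,
$$\mathbb E_\ell\,\mathrm{TV}(P_0,P_\ell)\le0.01.\tag{3}$$

*Each stage is expensive.* Let $E$ be the event $\overline{W_b}\ge c_0d$. Outside $E$, the stopped transcript contains the estimates for all line epochs of stage $b$.

Consider the epoch for $\ell$ and its correct key. Its mean is $1$ when $s_b=\ell$, and $1/d$ when $y_b$ is uniform. Let $H_\ell$ be the event that $E$ fails and this epoch's estimate is at least $2/3$. Accuracy gives $P_0(H_\ell)\le1/3$ and $P_\ell(H_\ell\cup E)\ge2/3$. By (3), $\mathbb E_\ell P_\ell(E)\ge1/3-0.01$.

We must still show that this cost falls on the true line. Fix a transcript in $E$. Since $0\le W_b\le6\varepsilon^2n$, Lemma C.3 and Chebyshev's inequality give, for an independent uniform line,
$$\Pr_\ell\big[W_b(\ell)<\overline{W_b}/2\big]\le\frac{24\varepsilon^2n}{d\,\overline{W_b}}\le0.1.$$
By (3), the event that $E$ holds and $W_b(\ell)<c_0d/2$ has average $P_\ell$-probability at most $0.11$. Hence $W_b(s_b)\ge c_0d/2$ with probability at least $1/3-0.12>1/5$.

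So $\mathbb E\,W_b(s_b)\ge c_0d/10$ for every $b$, and (2) gives $\varepsilon^2n\ge c_0kd/110$. ∎

This completes the proof of Theorem 5.1.

## D Missing Proofs from Section 6

We use three published results.

- **Cuttings** [CF90, Mat91]. For any finite weighted set of lines in $\mathbb R^2$ and any $r\ge1$, the plane can be divided into $O(r^2)$ possibly unbounded triangles such that the lines crossing the interior of each carry at most a $1/r$ fraction of the weight.
- **Margin and discrepancy** [LS09]. The margin of a sign matrix $A$ is the largest value of $\min_{t,j}A_{tj}\langle u_t,v_j\rangle$ over vectors $u_t,v_j$ of norm at most $1$. It is within a constant factor of the discrepancy of $A$.
- **Sign-rank and discrepancy** [HHL22]. For infinitely many $T$ there is a sign matrix with $T$ rows, sign-rank $3$ and discrepancy $T^{-\Omega(1)}$.

*Proof of Theorem 6.1.* Represent each trajectory by an affine function that vanishes at no $z_t$. Given $\mu$, take a cutting of their zero sets with $r=1/(2\alpha)$. We may perturb each $z_t$ into the interior of a triangle without changing any bit.

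Use two features per triangle, indicating that the function is positive, or negative, throughout its interior. The two features of the triangle containing $z_t$ bracket $q_t$ with mean gap at most $2\alpha$. Thus $D_\alpha=O(\alpha^{-2})$. Since $N=O(T^2)$, Theorem 4.3 at accuracy $\alpha/2$ with $\gamma=1$ gives the upper bound.

For the lower bound, write the matrix of [HHL22] as $\operatorname{sign}\langle u_t,v_j\rangle$ with vectors in $\mathbb R^3$. Perturb each $u_t$ so that its last coordinate is nonzero, and divide by that coordinate to obtain $(z_t,1)$. This may negate some rows, which preserves the margin. The resulting columns are sign vectors of trajectories in $X_z$. So the matrix $(2q_t(x)-1)$ has margin $T^{-\Omega(1)}$.

Now take an $\alpha$-accurate non-interactive protocol with $n$ users, and fix $x_0\in X_z$. Let $Q_i^x$ be the joint law of the public coins and user $i$'s messages on input $x$. Define
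$$\theta(x)=\sqrt e\,\big(Q_i^x/Q_i^{x_0}-1\big)_{i\le n}\in\textstyle\bigoplus_iL^2(Q_i^{x_0}).$$
Then $\|\theta(x)\|\le3\varepsilon\sqrt n$ and $\theta(x_0)=0$. Users' messages are independent given the coins. Bounding each user's KL divergence by the $\chi^2$ divergence gives $\mathrm{KL}(P_\nu\|P_{\tilde\nu})\le\|\nu(\theta)-\tilde\nu(\theta)\|^2$ for all pairs of populations.

Hence $\nu(q_t)-\tilde\nu(q_t)\le2\alpha$ whenever $\|\nu(\theta)-\tilde\nu(\theta)\|\le1/5$. Lagrange duality for this maximization over pairs gives a vector $v$ with
$$\max_x\big(q_t-\langle v,\theta\rangle\big)-\min_x\big(q_t-\langle v,\theta\rangle\big)+\|v\|/5\le2\alpha.$$
So $\|v\|\le10\alpha$, and $q_t$ is uniformly within $\alpha\le1/4$ of $c+\langle v,\theta\rangle$ for some constant $c$. Evaluating at $x_0$ gives $|c|\le2$. The matrix $(2q_t(x)-1)$ therefore has margin $\Omega(1/(1+\varepsilon\sqrt n))$, which forces $n=T^{\Omega(1)}$. ∎
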